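# The Discrete Basis Problem on Block-Diagonal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—An optimal low-rank real approximation of a block-diagonal matrix can be found block by block, and so can an exact Boolean decomposition. We ask whether the same holds for the Discrete Basis Problem, and show that it does not: optimal basis vectors may have to mix attributes from unrelated blocks. With $k$ basis vectors, forbidding such mixing can multiply the error by $\sqrt{k}/10$, already for two blocks. This is tight up to a constant. For any number of blocks, a simple algorithm removes the mixing and multiplies the error by at most $\max\{1,\sqrt{k/2}\}$. We also study how many unmixed basis vectors can replace $k$ arbitrary ones. We show that $8k^{4/3}$ always suffice, with no increase in error. When the number of blocks is unrestricted, $\Omega(k\log k/\log\log k)$ can be necessary to come within any fixed factor of the optimum. The gap between these last two bounds remains open.

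**Index Terms**—Boolean matrix factorization, approximate Boolean rank, direct sums, interpretability.

## 1 Introduction

Given a binary matrix $\mathbf C$ and an integer $k$, the Discrete Basis Problem (DBP) of Miettinen et al. [1] asks for $k$ binary basis vectors whose unions describe the rows of $\mathbf C$ with as few errors as possible. The appeal of the problem is that each basis vector can be read as a concept present in the data.

One of the algorithms in [1] starts by clustering the rows, on the grounds that well-separated clusters should have different basis vectors. It still lets a basis vector serve several clusters, because they may have some structure in common. What if they have nothing in common? Suppose that we put the enrollment records of two universities into one table, with no student and no course shared between them. Can an optimal basis be forced to contain vectors that list courses from both?

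One would expect not. Whenever such a vector is used, it assigns a student to courses at the wrong university. Moreover, neither the singular value decomposition (SVD) nor an exact Boolean decomposition gains anything from mixing the two parts.

We show that DBP can gain a great deal. In Boolean arithmetic, a wrong 1 is paid for only once, however many basis vectors produce it. Thus, many basis vectors can each do two unrelated jobs, provided that most of their mistakes fall on the same cells.

Call a basis vector *pure* if it stays within one block of a block-diagonal matrix. Our main result is that requiring all $k$ basis vectors to be pure increases the optimal error by a factor of $\Theta(\sqrt k)$ in the worst case. In our two-block example, all but $o(k)$ basis vectors of every optimal solution are mixed.

With two blocks, $2k$ pure vectors can trivially replace $k$ mixed ones. With many blocks, we prove that no constant multiple of $k$ is enough. The worst-case number needed lies between $\Omega(k\log k/\log\log k)$ and $8k^{4/3}$. Hence the approximate Boolean rank of [1] is not additive over blocks, even up to a constant factor.

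Section 2 defines the problem, and Section 3 discusses related work. Section 4 proves the lower bounds. Section 5 gives the algorithms behind the upper bounds, and Section 6 concludes.

## 2 Problem Definitions

Let $\mathbf C$ be an $n\times m$ binary matrix. A *decomposition* with $k$ basis vectors consists of an $n\times k$ binary usage matrix $\mathbf S$ and a $k\times m$ binary basis matrix $\mathbf B$. Its *error* is the number of cells in which $\mathbf C$ differs from the Boolean product $\mathbf S\circ\mathbf B$. We denote the least possible error by $\mathrm{opt}_k(\mathbf C)$. For $k=0$, this is the number of 1s in $\mathbf C$.

Let $S_l$ be the support of the $l$th column of $\mathbf S$, and let $B_l$ be the support of the $l$th row of $\mathbf B$. We call $S_l\times B_l$ a *tile*. The 1s of $\mathbf S\circ\mathbf B$ are the cells *covered* by at least one tile.

Suppose that the rows are partitioned into $R_1,\dots,R_T$ and the columns into $Q_1,\dots,Q_T$. The matrix is *block-diagonal* if it is zero on $R_i\times Q_j$ whenever $i\ne j$. Its $i$th *block* $\mathbf C_i$ is its restriction to $R_i\times Q_i$, and may be any binary matrix. The $l$th basis vector is *pure* if $B_l\subseteq Q_i$ for some $i$, and *mixed* otherwise.

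**Problem 1 (the Pure Discrete Basis Problem).** *Given a block-diagonal binary matrix $\mathbf C$ and an integer $k$, find a decomposition with $k$ pure basis vectors that minimizes the error.*

We denote the minimum by $\mathrm{pure}_k(\mathbf C)$. Using a pure vector in a row of another block covers only 0s, so

$$\mathrm{pure}_k(\mathbf C)=\min_{k_1+\dots+k_T=k}\ \sum_{i=1}^T \mathrm{opt}_{k_i}(\mathbf C_i). \tag{1}$$

In other words, Problem 1 describes the best that can be achieved by solving the blocks separately.

Throughout, $[k]=\{1,\dots,k\}$, logarithms are to base 2, and $h$ is the binary entropy function.

## 3 Related Work

DBP and the ASSO algorithm for it were introduced in [1]. For later work, see the surveys [3] and [4]. The approximation schemes of Ban et al. [5] and Fomin et al. [6] take time doubly exponential in $k$, which makes splitting an instance into independent parts attractive. We are not aware of an earlier study of the error caused by such splitting.

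In several neighboring problems, splitting is free. The SVDs of the blocks combine into an SVD of the whole matrix, so a best rank-$k$ approximation in the Frobenius norm can be chosen block-diagonal [2]. Exact Boolean decompositions, tilings [7], and from-below factorizations [8] cover no 0s, so none of their tiles can meet two blocks. Joint Boolean factorization [9] does share factors between two matrices, but those matrices describe the same objects. Our blocks share neither rows nor columns.

The closest mathematical work that we know of is by Alon, Moitra, and Sudakov [10], who study dense graphs that can be partitioned into induced matchings of size $r$. There, too, many objects are merged, and the conflicts between them must fall on a small set of pairs. They prove that such a graph on $N$ vertices misses $\Omega(r^{1/2}N^{3/2})$ edges if $r\ge2$. For bipartite graphs with sides $U$ and $V$, and $r\ge3$, their bound is $\Omega((r|U||V|)^{2/3})$. Their idea of recovering an edge from a short path of missing edges reappears, in weighted form, in our Theorem 4. Their results do not apply directly here, since our tiles overlap and have arbitrary sizes.

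Our lower bound for many blocks borrows from communication complexity. Intersections of independent random sets were studied by Babai, Frankl, and Simon [11]. The device of fixing coordinates until the remaining ones are nearly uniform is taken from Göös et al. [12]. The final count in Lemma 1 is in the spirit of one-way lower bounds for sparse set disjointness [13].

## 4 Pure and Mixed Decompositions

In this section, we construct matrices on which mixed basis vectors are much better than pure ones.

### 4.1 Two Blocks

Let us return to the two universities. The first has many students and few courses, and each student follows one of $k$ overlapping programs. The second has few students and many courses. Its courses form $k$ disjoint modules, and each student takes about half of the modules.

Now merge the $l$th program and the $l$th module into one basis vector. Each student of the first university is wrongly given a single module. The students of the second may be wrongly given every course of the first, but there are few such students and few such courses. With suitable sizes, both kinds of error are small.

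**Theorem 1.** *For every $k\ge1$, there is a square matrix $\mathbf C$ with two blocks and $O(k^2)$ rows such that*

$$\mathrm{pure}_k(\mathbf C)>\frac{\sqrt k}{10}\,\mathrm{opt}_k(\mathbf C).$$

*Moreover, for every $\gamma\in(0,1]$ there is a $c_\gamma>0$ such that, for all large $k$ and all $K\le(2-\gamma)k$, this matrix satisfies $\mathrm{pure}_K(\mathbf C)>c_\gamma\sqrt k\,\mathrm{opt}_k(\mathbf C)$.*

*Proof.* Let $a=100k$ and $N=\lceil a\sqrt k\,\rceil$. For a $k\times N$ binary matrix $\mathbf H$, put $\delta(r)=\min\{1/2,\ \mathrm{opt}_r(\mathbf H)/(kN)\}$. We first choose $\mathbf H$ so that

$$h(\delta(r))\ge 1-\frac rk-\frac{2k}{N}\qquad\text{for all } r\ge0. \tag{2}$$

Only values $r<k$ with a positive right-hand side matter. There are at most $2^{r(k+N)}$ decompositions with $r$ basis vectors. A Hamming ball of radius $\delta kN$, with $\delta\le1/2$, contains at most $2^{h(\delta)kN}$ matrices. Hence at most $2^{kN+rk-2k^2}\le2^{kN-k^2}$ matrices violate (2) for a given $r$. As $k2^{-k^2}<1$, a suitable $\mathbf H$ exists.

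Let $\mathbf C_1$ be $\mathbf H$ with every row repeated $a$ times, and let $\mathbf C_2=\mathbf C_1^T$. Let $Y_l\subseteq[N]$ be the support of row $l$ of $\mathbf H$. Define the $l$th tile as follows:

- $S_l$ consists of the $a$ copies of row $l$ in the first block and the rows $Y_l$ of the second block.
- $B_l$ consists of the columns $Y_l$ of the first block and the $a$ copies of column $l$ in the second block.

These $k$ tiles reproduce both blocks exactly. They cover $ka^2\le N^2$ cells of $R_1\times Q_2$, and $R_2\times Q_1$ has only $N^2$ cells. Thus, $\mathrm{opt}_k(\mathbf C)\le2N^2$.

On the other hand, keeping the best copy of each row turns a decomposition of $\mathbf C_1$ into one of $\mathbf H$. Therefore, $\mathrm{opt}_r(\mathbf C_1)=\mathrm{opt}_r(\mathbf C_2)\ge\delta(r)akN$. Let $k_1+k_2=K$ attain the minimum in (1), and put $\bar\delta=(\delta(k_1)+\delta(k_2))/2$. Since $N\le1.01a\sqrt k$,

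$$\mathrm{pure}_K(\mathbf C)\ge2\bar\delta akN\ge\frac{\bar\delta\sqrt k}{1.01}\cdot2N^2. \tag{3}$$

By (2) and the concavity of $h$,

$$h(\bar\delta)\ge1-\frac{K}{2k}-\frac{0.02}{\sqrt k}.$$

For $K=k$, this is at least $0.48>h(0.103)$, so $\bar\delta/1.01>1/10$. For $K\le(2-\gamma)k$ and large $k$, it is at least $\gamma/4$, so $\bar\delta$ is bounded away from zero. Both claims follow from (3). □

**Corollary 1.** *Fix $\gamma\in(0,1]$ and $\lambda\ge1$, let $k$ be large, and let $\mathbf C$ be the matrix of Theorem 1. Every decomposition with $k$ basis vectors and error at most $\lambda\,\mathrm{opt}_k(\mathbf C)$ has more than $(1-\gamma)k$ mixed basis vectors.*

*Proof.* Otherwise, splitting each mixed vector into two gives at most $(2-\gamma)k$ pure vectors with the same error, contrary to Theorem 1. □

The association confidence between columns of different blocks is zero, so all candidate basis vectors of ASSO are pure. Theorem 1 thus applies to ASSO however its parameters, its selection of candidates, and its usage matrix are optimized.

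### 4.2 Many Blocks

The previous example pairs a tall block with a wide one. To let one basis vector serve more than two blocks, we use a sequence of blocks of intermediate shapes. The difficulty is to show that each of them needs $\Omega(k)$ basis vectors on its own. Their rows and columns carry too little information for the counting argument above.

Put $\alpha=1/300$, $\beta=1/20000$, and $\eta=\alpha/\log k$. For an integer $s$, put $p=\alpha/s$ and define a weighted matrix $M_s$ as follows. Its rows are the sets $x\subseteq[k]$, with the probability measure $\mu$ that includes each element independently with probability $p$. Its columns are the sequences $y\in[k]^s$, with the uniform measure. We set $M_s(x,y)=1$ if and only if $y_j\in x$ for some $j$.

**Lemma 1.** *Let $k$ be sufficiently large, and let $k^{1/8}\le s\le k^{1/4}$. Every union of at most $\beta k$ tiles differs from $M_s$ with probability at least $\eta$.*

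*Proof.* Write $M=M_s$. Suppose that the union $P$ of tiles $S_l\times B_l$, $l\in[r]$, with $r\le\beta k$, has error probability less than $\eta$. Let $\mathrm{err}(y)=\mu\{x:P(x,y)\ne M(x,y)\}$. We will find a large set of columns on which a typical row uses too few tiles to be described accurately.

*Step 1: Large unions of tiles cover many 0s.* For $W\subseteq[r]$, let $\Omega_W=\bigcup_{l\in W}S_l$. Call $W$ *large* if it is nonempty and $\mu(\Omega_W)\ge40p|W|$. Fix a large $W$, put $\omega=\mu(\Omega_W)$, and for $z\in[k]$ define

$$v_z=\mu\{x\in\Omega_W:z\in x\},\qquad u_z=\max\{0,v_z-p\omega\}\in[0,p].$$

The functions $(\mathbf 1(z\in x)-p)/\sqrt{p(1-p)}$ are orthonormal under $\mu$. Bessel's inequality, applied to the indicator of $\Omega_W$, gives $\sum_z u_z^2\le p\omega$. Also,

$$\mu\{x\in\Omega_W:M(x,y)=1\}\le\sum_{j=1}^s v_{y_j}\le\alpha\omega+U,\qquad U=\sum_{j=1}^s u_{y_j}.$$

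For a random $y$, the terms of $U$ are independent and lie in $[0,p]$. By Cauchy–Schwarz and $p\le\omega$, we have $\mathbb EU\le s\sqrt{p\omega/k}\le k^{-1/4}\omega$. The Chernoff bound $\Pr(U\ge\tau)\le(e\,\mathbb EU/\tau)^{\tau/p}$ gives, for large $k$,

$$\Pr(U\ge\omega/4)\le(4ek^{-1/4})^{10|W|}\le k^{-2|W|}.$$

The sum of these bounds over all large $W$ is at most $2/k$.

Call $y$ *good* if $\mathrm{err}(y)\le4\eta$ and, for every large $W$, the column $M(\cdot,y)$ is zero on at least half the measure of $\Omega_W$. By the above and Markov's inequality, at least half of the columns are good.

*Step 2: Selecting the columns.* For a good $y$, build a set $W(y)$ greedily. Start from $W=\emptyset$, and add an index $l$ as long as there is one with $y\in B_l$ and $\mu(S_l\setminus\Omega_W)\ge40p$. The final $W$ is empty or large, and $P(\cdot,y)=1$ on $\Omega_W$. Hence

$$40p|W|\le\mu(\Omega_W)\le2\,\mathrm{err}(y)\le8\eta. \tag{4}$$

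This gives $|W|\le s/(5\log k)$, so there are at most $k^{s/(5\log k)}=2^{s/5}$ possible sets $W(y)$. One set $W$ is therefore shared by a family $Y_0$ of at least $2^{-s/2}k^s$ good columns. Write $\Omega=\Omega_W$.

Choose a largest $I\subseteq[s]$ for which some assignment $y_I=\zeta$ holds on at least a $(2/k)^{|I|}$ fraction of $Y_0$. The empty set qualifies. Let $Y=\{y\in Y_0:y_I=\zeta\}$ and $J=[s]\setminus I$. From

$$k^{s-|I|}\ge|Y|\ge(2/k)^{|I|}\,2^{-s/2}k^s$$

we get $|J|\ge s/2$. By the maximality of $I$, for distinct $j,j'\in J$ and any $z,z'\in[k]$,

$$\Pr_{y\in Y}(y_j=z)\le\frac2k,\qquad\Pr_{y\in Y}(y_j=z,\ y_{j'}=z')\le\frac4{k^2}. \tag{5}$$

Let $\pi$ be the distribution of $y_j$ for uniformly random $y\in Y$ and $j\in J$. Then $\pi(z)\le2/k$ for every $z$.

*Step 3: Counting the rows.* Put $d=pk\ge\alpha k^{3/4}$ and

$$V(x)=\{l:x\in S_l,\ B_l\cap Y\ne\emptyset\}.$$

The set $V(x)$ determines $P(x,\cdot)$ on $Y$. The greedy procedure has stopped, so $\mu(S_l\setminus\Omega)<40p$ whenever $B_l$ meets $Y$. Thus, $|V(x)|\,\mathbf 1(x\notin\Omega)$ has expectation at most $40\beta d$. Call $x$ *typical* if

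1. $|V(x)|\le160\beta d=d/125$;
2. $x$ contains no value of $\zeta$;
3. $|x|\le2d$ and $\pi(x)\ge p/2$; and
4. $P(x,y)\ne M(x,y)$ for at most an $\alpha^2$ fraction of $Y$.

By Markov's inequality and (4), the first condition fails with probability at most $1/4+8\eta$. The second fails with probability at most $\alpha$. For the third, $|x|$ has mean $d$ and variance at most $d$, while $\pi(x)$ has mean $p$ and variance at most $2p/k$. Chebyshev's inequality bounds its failure probability by $9/d$. The fourth fails with probability at most $4\eta/\alpha^2$, since all columns of $Y$ are good. For large $k$, the typical rows therefore have measure at least $1/2$.

Let $x$ and $x'$ be typical rows with $V(x)=V(x')$. Then $M(x,\cdot)$ and $M(x',\cdot)$ differ on at most a $2\alpha^2$ fraction of $Y$. For $j\in J$, let $E_j$ be the event that $y_j\in x\setminus x'$ and that $y_{j'}\notin x\cup x'$ for all other $j'\in J$. These events are disjoint. On each of them, $M(x,y)=1$ and, by condition 2, $M(x',y)=0$. Using (5),

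$$2\alpha^2\ge\sum_{j\in J}\Pr_{y\in Y}(E_j)\ge|J|\,\pi(x\setminus x')-s^2\cdot2d\cdot4d\cdot\frac4{k^2}\ge\frac s2\,\pi(x\setminus x')-32\alpha^2.$$

Hence $\pi(x\setminus x')\le68\alpha p<p/4$. It follows that $\pi(x\cap x')\ge p/4$, and so $|x\cap x'|\ge d/8$.

For a fixed $x'$ with $|x'|\le2d$, the rows having such a large intersection with $x'$ have measure at most $2^{2d}p^{d/8}\le4^dk^{-d/64}$. On typical rows, $V$ takes at most $k^{d/125}$ values. Consequently,

$$\frac12\le\left(4k^{1/125-1/64}\right)^d,$$

which is false for large $k$. □

We now place several of these matrices along the diagonal, with different values of $s$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $k$ and all $\lambda\ge1$, some block-diagonal matrix $\mathbf C$ satisfies*

$$\mathrm{pure}_K(\mathbf C)>\lambda\,\mathrm{opt}_k(\mathbf C)\qquad\text{whenever}\qquad K\le\frac{c\,k\log k}{\log(\lambda\log k)}.$$

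*Proof.* Let $\theta=\lfloor8\lambda/\eta\rfloor+1$ and $s_i=\lceil k^{1/8}\rceil\theta^{2(i-1)}$. Let $T$ be the largest index with $s_T\le k^{1/4}$. For large $k$, we have $T\ge\log k/(17\log\theta)$.

Form block $i$ by repeating the rows and columns of $M_{s_i}$ in proportion to their probabilities, so that it has $N\theta^i$ rows and $N\theta^{-i}$ columns. All probabilities are rational, so a suitable integer $N$ exists. Every block has $N^2$ cells.

Given a decomposition of block $i$, select one copy of each row and column of $M_{s_i}$ independently and uniformly at random. The expected error probability of the resulting decomposition of $M_{s_i}$ equals the original fraction of wrong cells. Lemma 1 thus shows that a block with at most $\beta k$ basis vectors has error at least $\eta N^2$. If $K\le\beta kT/2$, this applies to at least half of the blocks in (1), and so

$$\mathrm{pure}_K(\mathbf C)\ge\eta TN^2/2.$$

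For $z\in[k]$, form a tile from all rows $x$ that contain $z$ and all columns $y$ in which $z$ occurs, in every block. These $k$ tiles reproduce all blocks exactly. For $i\ne j$, the region $R_i\times Q_j$ has $N^2\theta^{i-j}$ cells, of which at most a fraction

$$\min\{1,\alpha s_j/s_i\}\le\min\{1,\theta^{2(j-i)}\}$$

is covered. This is at most $N^2\theta^{-|i-j|}$ cells. Summing over $i\ne j$ gives $\mathrm{opt}_k(\mathbf C)\le4TN^2/\theta$. The theorem follows because $\eta\theta/8>\lambda$ and $\log\theta=O(\log(\lambda\log k))$. □

In particular, for every fixed $t$, even $tk$ pure basis vectors can lose a factor of $k^{\Omega(1/t)}$ against $k$ mixed ones.

## 5 The Algorithms

We now show how to make any decomposition pure. Both algorithms cut the tiles along the block boundaries and keep only some of the parts.

### 5.1 The Basic Algorithm

The *pieces* of tile $l$ are the nonempty sets $(S_l\cap R_i)\times(B_l\cap Q_i)$. We first *trim* each tile by removing its rows and columns in blocks where it has no piece. This uncovers only cells outside the blocks, so it does not increase the error. A trimmed tile is mixed exactly when it has at least two pieces.

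Call a cell *stray* if it lies outside the blocks and is covered after trimming. Let $X$ be the number of stray cells, all of which are errors. Let $\rho(x)$ and $\sigma(y)$ be the numbers of stray cells in row $x$ and in column $y$, and extend this notation to sets by summing. Both numbers are positive on the rows and columns of a mixed tile.

Give each cell $(x,y)$ of a mixed tile the *mass* $1/(\rho(x)\sigma(y))$. The piece of a mixed tile $l$ in block $i$ then has mass $f_{li}=a_{li}b_{li}$, where

$$a_{li}=\sum_{x\in S_l\cap R_i}\frac1{\rho(x)},\qquad b_{li}=\sum_{y\in B_l\cap Q_i}\frac1{\sigma(y)}.$$

Suppose that we replace every mixed tile by some of its pieces. Let $L$ be the set of *lost* cells, that is, the cells inside the blocks that cease to be covered. All stray cells disappear and no new cell is covered. If the trimmed decomposition has error $E$, the new one has error at most

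$$E-X+|L|. \tag{6}$$

Since $X\le E$, a bound $|L|\le\kappa X$ means that the error grows by a factor of at most $\max\{1,\kappa\}$.

**Algorithm 1** Making a decomposition pure (PURIFY).

**Input:** The blocks of $\mathbf C$ and tiles $S_l\times B_l$, $l\in[k]$.
**Output:** $k$ tiles with pure basis vectors.

1. Trim all tiles.
2. Compute $\rho(x)$ and $\sigma(y)$ for all rows and columns.
3. Compute the masses $f_{li}$ of the pieces of all mixed tiles.
4. Replace each mixed tile by one of its pieces of largest mass.

**Theorem 3.** *Algorithm 1 runs in time $O(knm)$ and loses at most $\sqrt{k/2}\,X$ cells. Hence, for every block-diagonal matrix $\mathbf C$,*

$$\mathrm{pure}_k(\mathbf C)\le\max\{1,\sqrt{k/2}\}\,\mathrm{opt}_k(\mathbf C).$$

*Proof.* The running time is dominated by computing the Boolean product.

If a nonempty rectangle $A\times B$ consists of stray cells, then $\rho\ge|B|$ on $A$ and $\sigma\ge|A|$ on $B$. Its mass is therefore at most 1. Fix a mixed tile, omit its index $l$, and let $i$ be the block of the piece that is kept. Applying the observation to the rectangles $(S\cap R_i)\times(B\setminus Q_i)$ and $(S\setminus R_i)\times(B\cap Q_i)$ gives

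$$a_i\sum_{j\ne i}b_j\le1,\qquad b_i\sum_{j\ne i}a_j\le1.$$

Since $f_i$ is the largest mass, Cauchy–Schwarz gives

$$\sum_{j\ne i}f_j\le\sqrt{f_i}\sum_{j\ne i}\sqrt{a_jb_j}\le\Big(a_ib_i\sum_{j\ne i}a_j\sum_{j\ne i}b_j\Big)^{1/2}\le1.$$

Every lost cell lies in a discarded piece, so $L$ has mass at most $k$.

No stray cell has both its row and its column in block $i$. Hence $X_i=\rho(R_i)+\sigma(Q_i)$ is at most $X$, while $\sum_iX_i=2X$. It follows that

$$\sum_{(x,y)\in L}\rho(x)\sigma(y)\le\sum_i\rho(R_i)\sigma(Q_i)\le\frac14\sum_iX_i^2\le\frac{X^2}2.$$

By Cauchy–Schwarz again,

$$|L|^2\le\sum_{(x,y)\in L}\frac1{\rho(x)\sigma(y)}\cdot\sum_{(x,y)\in L}\rho(x)\sigma(y)\le\frac{kX^2}2.$$

The bound on the error follows from (6). □

Theorems 1 and 3 together show that the worst-case cost of purity is a factor of $\Theta(\sqrt k)$.

### 5.2 Using More Basis Vectors

The loss becomes smaller if we may keep several pieces of each tile. To choose them, we count the paths of three stray cells that join the row of a cell to its column.

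**Theorem 4.** *Let $t\ge1$ be an integer. Any decomposition of a block-diagonal matrix with $k$ basis vectors can be turned, in polynomial time, into one with at most $(3t+1)k$ pure basis vectors, while multiplying the error by at most $\max\{1,(2k)^{1/3}/t\}$. In particular, $8k^{4/3}$ pure basis vectors suffice for no increase in error.*

*Proof.* Trim the tiles. Let $\rho_i(x)$ count the stray cells of row $x$ in the columns $Q_i$, and let $\sigma_i(y)$ count the stray cells of column $y$ in the rows $R_i$. Say that a stray cell $(x',y')$ *admits* block $i$ if

$$x'\notin R_i,\qquad y'\notin Q_i,\qquad\sigma_i(y')\le\sigma(y')/t.$$

At most $t-1$ blocks violate the last condition, so each stray cell admits all but at most $t+1$ blocks.

For a mixed tile $l$, let $Z_l>0$ be the mass of its stray cells. By the inequality of arithmetic and geometric means,

$$Z_l=\sum_{i\ne j}a_{li}b_{lj}\ge\sum_{i\ne j}\sqrt{f_{li}f_{lj}}, \tag{7}$$

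where the sums run over ordered pairs. Leave the pure tiles unchanged. Keep the piece of a mixed tile $l$ in block $i$ if

1. $f_{li}>Z_l/t^2$, or
2. the stray cells of tile $l$ that do not admit $i$ have mass greater than $Z_l/2$.

By (7), at most $t$ pieces satisfy the first condition. Summed over all blocks, the masses in the second condition total at most $(t+1)Z_l$, so at most $2t+1$ pieces satisfy it. Thus, we keep at most $3t+1$ pieces per tile, and they can be found in polynomial time.

It remains to bound $|L|$. For $(x,y)\in R_i\times Q_i$, let $g(x,y)$ be the total mass of the stray cells $(x',y')$ that admit $i$ and for which $(x,y')$ and $(x',y)$ are also stray. Let $g_i$ be the sum of $g$ over $R_i\times Q_i$. Changing the order of summation gives

$$\sum_ig_i=\sum_{(x',y')\text{ stray}}\ \sum_{i\text{ admitted}}\frac{\sigma_i(y')}{\sigma(y')}\cdot\frac{\rho_i(x')}{\rho(x')}\le\frac Xt. \tag{8}$$

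Let $L_i$ be the set of lost cells in block $i$. For each $(x,y)\in L_i$, choose a tile $l$ that covered it, and write $Z(x,y)=Z_l$. The piece of this tile in block $i$ was discarded, so it satisfies neither condition above.

If a stray cell $(x',y')$ of tile $l$ admits $i$, then $(x,y')$ and $(x',y)$ lie in the tile and outside the blocks, so they are stray. The failure of the second condition therefore gives $g(x,y)\ge Z(x,y)/2$. The failure of the first gives $f_{li}/Z_l\le1/t^2$. With sums over $(x,y)\in L_i$, we obtain

$$\sum Z\le2g_i,\qquad\sum\frac1{Z\rho\sigma}\le\frac k{t^2},\qquad\sum\rho\sigma\le\rho(R_i)\sigma(Q_i).$$

At every cell, the three summands have product 1. Hölder's inequality thus gives

$$|L_i|^3\le\frac{2k}{t^2}\,g_i\,\rho(R_i)\,\sigma(Q_i).$$

Finally, apply Hölder's inequality to the sum over $i$. By (8) and $\sum_i\rho(R_i)=\sum_i\sigma(Q_i)=X$,

$$|L|\le\Big(\frac{2k}{t^2}\cdot\frac Xt\cdot X^2\Big)^{1/3}=\frac{(2k)^{1/3}}t\,X.$$

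The first claim follows from (6). For the second, take $t=\lceil(2k)^{1/3}\rceil$, for which $(3t+1)k\le8k^{4/3}$. □

### 5.3 Weights and Approximate Ranks

The *cover* function of [1] gives a reward $w^+>0$ for each covered 1 and a penalty $w^->0$ for each covered 0. Our results determine, up to a constant, how large the penalty must be to make mixing useless.

**Corollary 2.** *If $w^-/w^+\ge\sqrt{k/2}$, then for every block-diagonal matrix, some decomposition with $k$ basis vectors that maximizes cover has only pure basis vectors. If $k\ge100$ and $w^-/w^+\le\sqrt k/10$, this fails for the matrix of Theorem 1.*

*Proof.* Maximizing *cover* is equivalent to minimizing the cost that charges $w^+$ per uncovered 1 and $w^-$ per covered 0. Algorithm 1 changes this cost by at most $w^+|L|-w^-X$, which is nonpositive under the first assumption.

Under the second assumption, the mixed decomposition in the proof of Theorem 1 costs at most $2N^2w^-$. By (3), every pure one costs more than $\min\{w^+,w^-\}(\sqrt k/10)\,2N^2\ge2N^2w^-$. □

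The Boolean $\varepsilon$-rank $r_B^\varepsilon(\mathbf C)$, also defined in [1], is the least $k$ with $\mathrm{opt}_k(\mathbf C)\le\varepsilon$. If the blocks are treated separately and the error budget is divided optimally, the number of basis vectors needed is

$$\tilde r_B^{\,\varepsilon}(\mathbf C)=\min\Big\{\sum_ir_B^{\varepsilon_i}(\mathbf C_i):\ \varepsilon_i\ge0,\ \sum_i\varepsilon_i\le\varepsilon\Big\}.$$

For the real rank with squared error, the two analogous quantities are equal.

**Corollary 3.** *For every block-diagonal matrix and every $\varepsilon\ge0$, the numbers $r=r_B^\varepsilon(\mathbf C)$ and $\tilde r=\tilde r_B^{\,\varepsilon}(\mathbf C)$ satisfy $r\le\tilde r\le8r^{4/3}$. There are instances with arbitrarily large $r$ and $\tilde r=\Omega(r\log r/\log\log r)$.*

*Proof.* By (1), $\tilde r$ is the least $K$ with $\mathrm{pure}_K(\mathbf C)\le\varepsilon$. The first claim thus follows from Theorem 4. For the second, apply Theorem 2 with $\lambda=1$ and take $\varepsilon=\mathrm{opt}_k(\mathbf C)$. Then $r\le k$ and $\tilde r>ck\log k/\log\log k$. By the first claim, $r$ tends to infinity with $k$. □

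## 6 Discussion and Conclusions

We have shown that DBP cannot in general be solved one block at a time, and that doing so costs a factor of $\Theta(\sqrt k)$ in the worst case. This also separates two goals of Boolean decomposition, accuracy and interpretability. On the matrices of Theorem 1, for large $k$, any algorithm with a constant approximation ratio must return a basis in which almost every vector joins attributes that never occur together. Conversely, Theorem 3 limits what is lost by excluding such vectors on block-diagonal data, and Corollary 2 shows how to make them unnecessary through the weights.

These are worst-case results, and we have not studied how often mixing helps on real data. The matrices of Theorem 1 have polynomial size. Those of Theorem 2 are at least exponentially large in $k$, and its constants make it purely asymptotic.

Two questions remain open. The first is the number of pure basis vectors needed to replace $k$ mixed ones, which we have only placed between $\Omega(k\log k/\log\log k)$ and $O(k^{4/3})$. Our algorithms merely cut the given tiles, and a better bound may require building new ones inside each block. The second is the least $k$ for which mixing helps at all. By Theorems 1 and 3, it lies between 3 and 100.
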